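# Optimal Model Selection and Tree Pruning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can compete with the best of $2^k$ *arbitrary* classifiers when most labels come from a source distribution, and performance is measured under a target with a different, possibly singular, feature marginal. We determine the optimal remainder in the oracle inequality up to logarithmic factors, jointly in $k$ and in the labeled and unlabeled sample sizes. It can be polynomially smaller than both the error of validation on target labels and the minimax rate for learning from scratch. The transfer exponent and the aggregate transfer exponent play separate roles, and in one regime the effective sample size is the *product* of the source and target sample sizes. The rate is attained without knowledge of any distributional parameter. As a consequence, any decision tree, however it was grown, admits a polynomial-time procedure that competes with all of its prunings under the target.

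## 1 Introduction

With i.i.d. data, a hold-out sample finds nearly the best of $2^k$ classifiers, at a cost that depends on $k$ but not on the dimension or on how the classifiers were built. This is why pruning works for any tree. Under *covariate shift* the guarantee breaks down: source labels measure the wrong risk, target labels are scarce, and the density ratio needed for reweighting may not exist.

Galbraith and Kpotufe [6] address this difficulty for one family of candidates, the levels of a dyadic tree. Their local choice of depth attains, up to logarithms, the minimax rate for learning a Hölder classification problem, expressed through an *aggregate transfer exponent* $\gamma$. The guarantee refers to a worst-case rate, so it does not improve when some subtree happens to be excellent. They leave open whether cost-complexity pruning, which searches all subtrees, extends to covariate shift, and their theory does not cover greedily grown trees.

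Both are instances of a more basic question: *what does model selection cost under covariate shift?* We answer it for arbitrary candidates. Consider the simplest case, with no margin condition and an $\alpha$-Hölder regression function. Suppose we have $m_P$ source points, of which $n_P$ are labeled, and $m_Q$ unlabeled target points. Let $\rho$ be the transfer exponent of [10]. Up to logarithms, the cost is

$$
\Big(\frac{k}{n_P}\Big)^{\frac{\alpha}{2\alpha+\rho}}+\Big(\frac{k}{n_P\,m_Q}\Big)^{\frac{\alpha}{2\alpha+\gamma}}+m_P^{-\frac{\alpha}{\gamma}},
$$

or the learning rate $n_P^{-\alpha/(2\alpha+\gamma)}$ if that is smaller. Theorems 1 and 2 give the general upper and lower bounds, with target labels and a margin condition.

The first term is all that remains when unlabeled data are plentiful, and it does not involve the dimension. The second shows that a few unlabeled target points *multiply* the value of the source labels. When target points are very few, no rule that returns one of the candidates can achieve this rate (Proposition 3). Our procedure therefore first *repairs* each candidate where the source data are decisive.

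### 1.1 Background and Related Work

Rates for learning a smooth regression function or classifier under singular shift are given in [10, 13, 6] and, more recently, in [22, 5]. These are not oracle inequalities over given candidates. For i.i.d. classification, the optimal remainder in such inequalities is studied in [11], and penalized pruning in [16].

Importance-weighted validation [17] requires a density ratio. Hanneke, Kpotufe and Mahdaviyeh [9] study model selection under assumptions that relate the source and target excess risks within each class. We make no such assumption on the candidates.

The closest work uses pseudo-labels. Ben-David and Urner [2] label target points by nearest neighbors and then fit a hypothesis class; they also show that proper learners need target data. Portier, Truquet and Yamane [14] estimate target risks in this way. For Lipschitz problems in $\mathbb R^D$ with densities bounded above and below, their error is $m_Q^{-1/2}+n_P^{-1/2}+n_P^{-1/D}$. Viel [18] extends such bounds to unbounded and singular settings. These bounds retain the additive term $m_Q^{-1/2}$, so with scarce target data they are no better than labeling the target points. We remove this term, at the price of a leading constant $1+\zeta$ with $\zeta$ arbitrarily small. Wang [19] and Weill and Wang [20] tune kernel methods with undersmoothed pseudo-labels, and undersmoothing is central here too.

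Several of our tools are adapted from earlier work. These are the cell envelopes of [6], intersecting confidence intervals [7, 12], selection by pairwise tests [3], and the test against target labels of [8]. Our lower bounds are related to the collision argument of [1], the mixture constructions of [15], and the moment matching of [21, 23].

### 1.2 Paper Outline

Section 2 sets up the problem. Section 3 states the results and the procedure. Section 4 proves the upper bounds, and Appendix A proves the lower bounds.

## 2 Problem Setup and Notation

Features lie in $[0,1]^D$ and labels in $\{-1,1\}$. Distances are in $\ell_\infty$, and $B(x,r)$ is the closed ball. The source and target feature marginals are $P$ and $Q$, and they share the regression function $\Delta(x)=\mathbb E[Y\mid X=x]$. Let $f^*=\operatorname{sign}\Delta$, with $\operatorname{sign}0=1$. Writing $Q[\cdot]$ for integration, the target **excess risk** of a classifier $f$ is

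$$
\mathcal E(f)=Q\big[\,|\Delta|\,\mathbb 1\{f\ne f^*\}\big].
$$

We observe $m_P$ source points, of which $n_P\ge3$ are labeled, and $m_Q\ge 3$ target points, of which $n_Q\ge0$ are labeled. All points are independent, and $N=m_P+m_Q$. The setting of [6] is $m_P=n_P$ and $m_Q=n_Q$. We are also given a family $\mathcal F$ of at most $2^k$ classifiers, independent of the data, where $k\ge1$ is an integer.

### 2.1 Assumptions on the Regression Function

Fix $K\ge1$, $\alpha\in(0,1]$ and $\beta\ge0$. We assume Hölder continuity and Tsybakov's noise condition:

- **(i)** $|\Delta(x)-\Delta(x')|\le K\|x-x'\|^\alpha$ for all $x,x'$.
- **(ii)** $Q(|\Delta|\le t)\le Kt^\beta$ for all $t>0$.

### 2.2 Relating the Source to the Target

For all $r\in(0,1]$ we assume:

- **(iii)** The support of $Q$ is covered by at most $Kr^{-d}$ balls of radius $r$.
- **(iv)** $Q(B(x,r))\le Kr^{-\rho}P(B(x,r))$ for all $x\in\operatorname{supp}Q$.
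- **(v)** $\int P(B(x,r))^{-1}\,Q(dx)\le Kr^{-\gamma}$.

**Definition 1.** The **transfer class** $\mathcal T$ consists of the triples $(P,Q,\Delta)$ satisfying (i)–(v). We take $1\le d\le D$ and $\max(\rho,d)\le\gamma\le\rho+d$.

Condition (v) is the integrated exponent of [13, 6]. Conditions (iii) and (iv) always imply it with exponent $\rho+d$, up to the constant.

The aggregate exponent of [6] is defined through *$r$-grids*. These are collections of sets $E$ that partition $\operatorname{supp}Q$, each lying between the open balls of radii $r$ and $2r$ about a support point. It requires, for every $r$-grid,

$$
\sum_E Q(E)/P(E)\le K'r^{-\gamma}.\tag{1}
$$

This implies (v) with constant $4^\gamma K'$, since the elements of an $r/4$-grid have diameter at most $r$. Our upper bounds use only (v), while our lower-bound constructions satisfy (1). The results therefore hold under either definition.

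## 3 Overview of Results

### 3.1 Minimax Rates

Put $\nu=\alpha(1+\beta)$ and define

$$
\begin{aligned}
\varepsilon_1&=n_P^{-\frac{\nu}{2\alpha+\alpha\beta+\gamma}},&
\varepsilon_2&=\Big(\frac k{n_P}\Big)^{\frac{\nu}{2\alpha+\alpha\beta+\rho}},&
\varepsilon_3&=\Big(\frac k{n_Pm_Q}\Big)^{\frac{\nu}{2\alpha+2\alpha\beta+\gamma}},\\
\varepsilon_4&=m_P^{-\frac{\nu}{\alpha\beta+\gamma}},&
\varepsilon_5&=n_Q^{-\frac{\nu}{2\alpha+\alpha\beta+d}},&
\varepsilon_6&=\Big(\frac k{n_Q}\Big)^{\frac{1+\beta}{2+\beta}},
\end{aligned}
$$

with $\varepsilon_5=\varepsilon_6=\infty$ if $n_Q=0$. Set

$$
\varepsilon_P(k)=\min\{\varepsilon_1,\ \max(\varepsilon_2,\varepsilon_3,\varepsilon_4)\},\qquad
\varepsilon(k)=\min\{\varepsilon_P(k),\ \varepsilon_5,\ \varepsilon_6\}.
$$

**Theorem 1 (Adaptive Oracle Inequality).** *Let $\zeta\in(0,1/2]$. Algorithm 1 below uses only the data, $\mathcal F$, $k$ and $\zeta$. There is $C=C(\mathcal T,D,\zeta)$ such that, for every $\mathcal F$ and every problem in $\mathcal T$, its output satisfies*

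$$
\mathbb E\,\mathcal E(\hat f)\le(1+\zeta)\min_{f\in\mathcal F}\mathcal E(f)+C\,\varepsilon(k)\log^2N .
$$

**Theorem 2 (Lower Bound).** *Let $K$ exceed a constant $K_0(D,\gamma)$, and let $\Lambda\ge1$. There is $c=c(\mathcal T,D,\Lambda)>0$ such that, for all $k$ and all sample sizes, some $\mathcal F$ with $|\mathcal F|\le2^k$ satisfies*

$$
\inf_{\hat f}\ \sup_{\mathcal T}\Big\{\mathbb E\,\mathcal E(\hat f)-\Lambda\min_{f\in\mathcal F}\mathcal E(f)\Big\}\ge \frac{c\,\varepsilon(k)}{\log^2N}.
$$

*The infimum is over all learners. If $\varepsilon(k)\le\max(\varepsilon_2,\varepsilon_3)$, the bound holds without the logarithm, even when $P$ is known and $\mathcal F$ contains a Bayes classifier.*

The quantity $\min(\varepsilon_1,\varepsilon_5)$ is the learning rate of [6], and $\varepsilon(k)$ saturates there for large $k$. The term $\varepsilon_6$ is the usual hold-out rate. With polynomially many unlabeled points, $\varepsilon_3$ and $\varepsilon_4$ become negligible. The cost of learning is then governed by $\gamma$, and the cost of selection by $\rho$.

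**Example 1.** Let $P$ be uniform on $[0,1]^4$ and $Q$ uniform on a three-dimensional face, so that $d=3$, $\rho=1$ and $\gamma=4$. Take $\alpha=1$, $\beta=0$, $k$ fixed, $n_P=m_P=n$ and $n_Q=m_Q=n^{1/3}$. Learning from scratch and validating on target labels both give $n^{-1/6}$. The optimal rate is $\varepsilon_3\asymp n^{-2/9}$, and attaining it requires no target labels.

Call a learner a *selector* if it always returns a member of $\mathcal F$. Hold-out validation on target data, on pooled data, or with estimated importance weights are all selectors.

**Proposition 3 (Selectors).** *For $K\ge K_0$, there is a family with $|\mathcal F|\le 2^k$ such that every selector has $\mathbb E\,\mathcal E(\hat f)\ge\frac18\min(1,k/m_Q)$ on some problem in $\mathcal T$ with $\min_{\mathcal F}\mathcal E=0$. Conversely, some selector satisfies Theorem 1 with $\varepsilon_P(k)+k/m_Q$ in place of $\varepsilon(k)$.*

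Thus for $n_Q=0$ the optimal remainder for selectors is $\varepsilon(k)+\min(1,k/m_Q)$, up to logarithms.

### 3.2 Tree-Based Validation

**Splitting the data.** Take two labeled source blocks $S_1,S_2$ of size $n=\lfloor n_P/3\rfloor$. Let $\hat P$ be the empirical feature distribution of the other $m'$ source points. Likewise set aside two labeled target blocks of size $n'=\lfloor n_Q/3\rfloor$, and let $\hat Q$ be the empirical feature distribution of the other $m$ target points. Put

$$
a=\zeta/20,\qquad \ell=10D\log(2N),\qquad H=\lceil\log_2N\rceil,\qquad \mathcal R=\{1,\tfrac12,\dots,2^{-H}\}.
$$

**Cells.** A *cell* is a dyadic cube with side in $\mathcal R$, half-open except at the upper faces of $[0,1]^D$. The cell of side $r$ containing $x$ is $A_r(x)$. The *envelope* $\tilde A$ is the union of $A$ and the adjacent cells of the same side. Hence

$$
A_r(x)\subset B(x,r)\subset\tilde A_r(x)\subset B(x,2r).
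$$

To **clip through** a sequence of closed intervals means to start at $0$ and move to the nearest point of each interval in turn.

**Definition 2 (Pilot and Repair).** Let $N_A$ be the number of points of $S_1$ in $\tilde A$. Let $I_A$ be the interval of radius $\sqrt{2\ell/N_A}$ about their mean label, or $\mathbb R$ if $N_A=0$. The *pilot* $\tilde\Delta(x)\in[-1,1]$ is obtained by clipping through the intervals $I_{A_r(x)}$ in order of decreasing $r$. The *repair* of $f$ at level $\tau\ge0$ is

$$
f^\tau(x)=\begin{cases}\operatorname{sign}\tilde\Delta(x)&\text{if }|\tilde\Delta(x)|\ge\tau,\\ f(x)&\text{otherwise.}\end{cases}
$$

It carries the penalty $\operatorname{pen}(f^\tau)=\operatorname{pen}(\tau)=2\tau(k+\ell)/(am)$.

**Definition 3 (Pseudo-Labels).** For $t,v\in\mathcal R$, a cell $A$ is *$(t,v)$-admissible* if

$$
\hat P(\tilde A)\ge u_0:=\frac{12\ell}{a^2m'}\qquad\text{and}\qquad
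\hat P(\tilde A)\ge\min\Big\{\frac{\ell}{nt^2},\ \frac{k\ell^2\,\hat Q(A)}{n\,t\,v}\Big\}.\tag{2}
$$

With $A$ the smallest admissible cell containing $x$, let

$$
\hat\Delta_{t,v}(x)=\frac1{n\hat P(\tilde A)}\sum_{(X,Y)\in S_2}Y\,\mathbb 1\{X\in\tilde A\}.
$$

If there is no such cell, let $\hat\Delta_{t,v}(x)=0$. Finally, put $Z_{t,v}(f,g)=\hat Q[\hat\Delta_{t,v}\cdot(g-f)/2]$.

**Algorithm 1 (Repair and Validate).**

1. *Shortlist.* For each $\tau\in\mathcal R\cup\{0\}$ and $t,v\in\mathcal R$, find $f\in\mathcal F$ maximizing $\hat Q[\hat\Delta_{t,v}f^\tau]$, and add $f^\tau$ to a list $\mathcal L$.
2. *Compare.* For $f,g\in\mathcal L$ and $v\in\mathcal R$, let $t(v)$ be the largest $t\in\mathcal R$ with $t\,\hat Q(f\ne g)\le v$. Obtain $\hat\theta(f,g)$ by clipping through the intervals $Z_{t(v),v}(f,g)\pm2C_0v$ in order of increasing $v$, where $C_0=3^{D+1}$.
3. *Choose.* Let $\hat g$ minimize $\max_{g\in\mathcal L}\{\hat\theta(f,g)+\operatorname{pen}(f)-\operatorname{pen}(g)\}$ over $f\in\mathcal L$. If $n'=0$, return $\hat g$.
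4. *Use target labels.* From the first target block, compute an empirical risk minimizer $g_1\in\mathcal F$ and the sign $g_2$ of that block's pilot. On the second block, let $g$ be the better of the two, and let $\hat\delta$ be its disagreement rate with $\hat g$. Return $g$ if its error there is smaller than that of $\hat g$ by more than $2\sqrt{\hat\delta\ell/n'}+4\ell/n'$. Otherwise return $\hat g$.

### 3.3 Remarks on Algorithm 1

**Intuition.** To *learn* $\Delta$ to accuracy $t$ in a cell takes about $1/t^2$ labels. This is the first option in the minimum in (2). To *compare* two classifiers takes far fewer, because errors average out across cells. It suffices that no source label carries too much target mass, which is the second option. The ratio $\hat Q(A)/\hat P(\tilde A)$ can be large for two reasons: the shift may be singular, which gives $\varepsilon_2$, or a single target point of mass $1/m$ may fall in a light cell, which gives $\varepsilon_3$. Repair makes the remaining losses small, so that few target points represent $Q$ well.

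**Computation.** The family $\mathcal F$ is searched only through $O(\log^3N)$ weighted empirical risk minimizations. For fixed $D$, the remaining work is $N\operatorname{polylog}N$ operations and classifier evaluations. The constants grow exponentially with $D$, and we have not tried to optimize them or the logarithms.

### 3.4 Pruning an Arbitrary Tree

Let $\mathbf T$ be a binary decision tree with at most $N$ leaves and arbitrary splits, independent of the data. It may, for instance, be grown by CART [4] on a separate sample. A *pruning* $h$ is a subtree containing the root, with any labels on its $|h|$ leaves.

**Corollary 4.** *For $n_P,m_Q\ge6$, a polynomial-time procedure that uses no parameter of $\mathcal T$ achieves*

$$
\mathbb E\,\mathcal E(\hat f)\le\min_{h}\Big\{(1+\zeta)\,\mathcal E(h)+C\,\varepsilon(|h|)\log^2N\Big\},
$$

*where the minimum is over all prunings of $\mathbf T$. Its output is a pruning of $\mathbf T$ overwritten on a union of dyadic cells.*

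This is a cost-complexity guarantee for the target risk, with $\varepsilon(|h|)$ as the price of $|h|$ leaves.

## 4 Analysis Details

Constants $C,c$ depend only on $\mathcal T$, $D$ and $\zeta$. We prove Theorem 1 under the weaker assumption $|\mathcal F|\le2^kN$. Let $\mathcal F'=\{f^\tau:f\in\mathcal F,\ \tau\in\mathcal R\cup\{0\}\}$, and write $\hat{\mathcal E}$ for excess risk under $\hat Q$.

"With high probability" means outside an event of probability $C/N$. Such events are negligible, since $\mathcal E\le1$ and $\varepsilon(k)\ge1/N$. For the union bounds, note that there are at most $2(2N)^D$ cells, that $H+2\le\min(\ell,2N)$, and that $e^{-\ell}=(2N)^{-10D}$.

### 4.1 Main Tools

We use Bernstein's inequality in the following form. For the mean $\bar W$ of $j$ i.i.d. copies of a variable with $|W|\le b$, with probability at least $1-2e^{-y}$,

$$
|\bar W-\mathbb EW|\le\sqrt{2y\,\mathbb EW^2/j}+by/j.\tag{3}
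$$

By (iv), (v) and Markov's inequality, for cells $A$ of side $r$ and all $u>0$,

$$
Q(A)\le Kr^{-\rho}P(\tilde A),\qquad Q\{x:P(\tilde A_r(x))\le u\}\le Kur^{-\gamma}.\tag{4}
$$

**Lemma 5 (Clipping).** *If $\hat\theta$ is obtained by clipping through $I_1,\dots,I_J$, then for every $\theta$ and $j$,*

$$
|\hat\theta-\theta|\le\operatorname{length}(I_j)+\max_{i\ge j}\operatorname{dist}(\theta,I_i).
$$

*Proof.* After step $j$ the error is at most $\operatorname{length}(I_j)+\operatorname{dist}(\theta,I_j)$. Moving a point $y$ to the nearest point of an interval $I$ leaves an error of at most $\max(|y-\theta|,\operatorname{dist}(\theta,I))$. ∎

Let $\bar\varepsilon$ be $\varepsilon_P(k)$ computed with $(n,m',m)$ in place of $(n_P,m_P,m_Q)$, so that $\bar\varepsilon\le C\varepsilon_P(k)$. Define $s$ by $s^\nu=\bar\varepsilon$. One of two cases holds:

- **(L)** $ns^{2\alpha+\alpha\beta+\gamma}=1$.
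- **(V)** $ns^{2\alpha+\alpha\beta+\gamma}<1$, $\ ns^{2\alpha+\alpha\beta+\rho}\ge k$, and $\ nms^{2\alpha+2\alpha\beta+\gamma}\ge k$.

In both cases $\bar\varepsilon\ge1/n$ and $m's^{\alpha\beta+\gamma}\ge1$; in case (L) the latter uses $m'\ge n$. Since $\gamma\ge1$, we get $1/N\le s\le1$.

### 4.2 Repair

Let $e=|\tilde\Delta-\Delta|$, and define

$$
\Omega(\tau)=Q\big[|\Delta|\,\mathbb 1\{|\Delta|\le2e,\ e>\tau\}\big].
$$

**Lemma 6 (Pilot).** *With high probability over $S_1$, for all $\tau>0$,*

$$
\Omega(\tau)\le\frac{C\ell}{n}\tau^{-1-\gamma/\alpha},\qquad \Omega(0)\le K(2\tau)^{1+\beta}+\Omega(\tau).
$$

*Proof.* Apply Hoeffding's inequality given the features, and (3) to the counts. With high probability, for every cell $A$ of side $r$ and every $x\in A$,

$$
\operatorname{dist}(\Delta(x),I_A)\le K(2r)^\alpha,\qquad N_A\ge nP(\tilde A)/2-2\ell .
$$

Lemma 5 then gives $e(x)\le2\sqrt{2\ell/N_A}+K(2r)^\alpha$.

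Fix $t\in(0,2]$, and take the largest $r\in\mathcal R$ with $K(2r)^\alpha\le t/2$. If $e(x)>t$, then $nP(\tilde A_r(x))\le80\ell/t^2$. By (4),

$$
Q(e>t)\le C\ell\,t^{-2-\gamma/\alpha}/n .
$$

If no such $r$ exists, then $t^{-\gamma/\alpha}\ge cN$ and this bound is trivial. Since $e\le2$ and $\Omega(\tau)\le2Q[e\,\mathbb 1\{e>\tau\}]$, integration proves the first claim. The second follows from (ii). ∎

From now on we condition on an $S_1$ for which Lemma 6 holds.

**Lemma 7 (Repair).** *Fix $\tau^\circ\ge0$. Every $f$ satisfies $\mathcal E(f^{\tau^\circ})\le\mathcal E(f)+\Omega(\tau^\circ)$. With high probability, every $g\in\mathcal F'$ satisfies*

$$
(1-a)\,\mathcal E(g)\le\hat{\mathcal E}(g)+\operatorname{pen}(g)+\operatorname{pen}(\tau^\circ)+\Omega(\tau^\circ).\tag{5}
$$

*Moreover, some deterministic $\tau^\circ\in\mathcal R\cup\{0\}$ satisfies $\operatorname{pen}(\tau^\circ)+\Omega(\tau^\circ)\le C\ell\bar\varepsilon$.*

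*Proof.* Suppose a repair at level $\tau$ assigns the wrong sign at a point with $\Delta\ne0$. Then $e=|\Delta|+|\tilde\Delta|$, so $e>\tau$ and $e\ge|\Delta|$. This proves the first claim.

Next let $g=f^\tau$ and $\lambda=|\Delta|\mathbb 1\{g\ne f^*\}$. Whether or not a point is repaired, $\lambda\le\tau+e$. Put $b=2(\tau+\tau^\circ)$. Where $\lambda>b$, we therefore have $e>|\Delta|/2>\tau^\circ$. Hence

$$
\mathcal E(g)\le Q[W]+\Omega(\tau^\circ),\qquad W=\min(\lambda,b).
$$

Apply (3) with $y=k+\ell$ and $Q[W^2]\le bQ[W]$. This gives

$$
(1-a)Q[W]\le\hat Q[W]+b(k+\ell)/(am).
$$

A union bound over $\mathcal F'$ proves (5).

In case (L), take $\tau^\circ=0$ and apply Lemma 6 with $\tau=s^\alpha$.

In case (V), the first and third inequalities give $ms^{\alpha\beta}>k$, that is, $m\bar\varepsilon/k>s^\alpha$. Let $\tau^\circ$ be the largest element of $\mathcal R$ not exceeding $m\bar\varepsilon/k$. Then $\operatorname{pen}(\tau^\circ)\le C\ell\bar\varepsilon$. If $\tau^\circ=1$, then $\Omega(\tau^\circ)\le C\ell/n\le C\ell\bar\varepsilon$. Otherwise $\tau^\circ\ge m\bar\varepsilon/(2k)\ge s^\alpha/2$, and

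$$
\Omega(\tau^\circ)\le\frac{C\ell\,k}{nm\,\bar\varepsilon\,s^\gamma}\le C\ell\bar\varepsilon,
$$

because $nm\bar\varepsilon^2s^\gamma\ge k$. ∎

### 4.3 Validation

By (3), with high probability every cell satisfies

$$
|\hat P(\tilde A)-P(\tilde A)|\le\tfrac a4\big(P(\tilde A)+u_0\big),\qquad \hat Q(A)\le2Q(A)+2\ell/m.\tag{6}
$$

We work on this event. It has two consequences:

- If $A$ is admissible, then $P(\tilde A)/\hat P(\tilde A)\in[1-a,1+a]$.
- If $P(\tilde A)\ge2u_0$, then $\hat P(\tilde A)\ge P(\tilde A)/2\ge u_0$.

For a pair $f,g$, write $\phi=(g-f)/2$ and $\delta=\hat Q[|\phi|]$. The quantity to be estimated is

$$
\theta(f,g)=\hat Q[\Delta\phi]=\hat{\mathcal E}(f)-\hat{\mathcal E}(g).
$$

Let $\mathbb E_2$ denote expectation over $S_2$ alone.

**Lemma 8 (Variance).** *With high probability, for all $f,g\in\mathcal F'$ and $t,v\in\mathcal R$,*

$$
|Z_{t,v}(f,g)-\mathbb E_2Z_{t,v}(f,g)|\le C_0(t\delta+v).
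$$

*Proof.* Condition on everything except $S_2$. Call an admissible cell *heavy* if $nt^2\hat P(\tilde A)\ge\ell$, and *light* otherwise. By (3) with $y=\ell$ and a union bound over cells, the pseudo-label of every heavy cell is within $2t+t^2\le3t$ of its mean. Target points that use heavy cells thus contribute at most $3t\delta$.

Let $A(x)$ be the cell used at $x$. The points that use light cells contribute the average of $Yw(X)$ over $S_2$, where

$$
w(z)=\int\phi(x)\,\mathbb 1\{A(x)\text{ is light}\}\,\frac{\mathbb 1\{z\in\tilde A(x)\}}{\hat P(\tilde A(x))}\,\hat Q(dx).
$$

A point $z$ lies in at most $3^D\ell$ envelopes. By (2), a light cell has $\hat Q(A)/\hat P(\tilde A)\le ntv/(k\ell^2)$. Therefore

$$
|w|\le b:=3^Dntv/(k\ell).
$$

Also $P[|w|]\le2\delta$, so $P[w^2]\le2b\delta$. Apply (3) with $y=2k+\ell\le2k\ell$. The deviation is at most

$$
\sqrt{8\cdot3^D\,t\delta v}+2\cdot3^Dv\le3^Dt\delta+3^{D+1}v .
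$$

This value of $y$ permits a union bound over $f,g,t,v$. Adding the two contributions proves the lemma. ∎

In bounding the risk of $\hat g$ we may assume $8K\ell^2\bar\varepsilon\le1$, since otherwise the bound is trivial. Let $t^\circ$ and $v^\circ$ be the smallest elements of $\mathcal R$ with

$$
t^\circ\ge s^\alpha,\qquad v^\circ\ge8K\ell^2\bar\varepsilon.
$$

**Lemma 9 (Bias).** *There is a deterministic function $\psi\ge0$ with $Q[\psi]\le C\ell^2\bar\varepsilon$ such that, for all $f,g$, all $t\ge t^\circ$ and all $v\ge v^\circ$,*

$$
|\mathbb E_2Z_{t,v}(f,g)-\theta(f,g)|\le a\,\hat Q[|\Delta\phi|]+8Ks^\alpha\delta+\hat Q[\psi].
$$

*Proof.* Put $u=24\ell s^{\alpha\beta+\gamma}/a^2$, so that $u\ge2u_0$. We claim that every cell of side $r\ge s$ with $P(\tilde A)\ge u$ is admissible. Such a cell has $\hat P(\tilde A)\ge P(\tilde A)/2\ge u_0$. In case (L),

$$
nt^2\hat P(\tilde A)\ge ns^{2\alpha}u/2\ge\ell.
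$$

In case (V), (4) and (6) give

$$
\frac{\hat Q(A)}{\hat P(\tilde A)}\le4Ks^{-\rho}+\frac{1}{ms^{\alpha\beta+\gamma}}\le\frac{8Kns^{2\alpha+\alpha\beta}}{k}\le\frac{ntv}{k\ell^2}.
$$

This proves the claim.

Let $\bar r(x)$ be the smallest $r\in\mathcal R$ with $r\ge s$ and $P(\tilde A_r(x))\ge u$, or $1$ if there is none. Any cell $A$ used at $x$ has side at most $\bar r(x)$. The mean pseudo-label is $P(\tilde A)/\hat P(\tilde A)$ times the $P$-average of $\Delta$ over $\tilde A$. Hence

$$
|\mathbb E_2\hat\Delta_{t,v}(x)-\Delta(x)|\le a|\Delta(x)|+4K\bar r(x)^\alpha .
$$

This also holds when no admissible cell contains $x$, because then $\bar r(x)=1$.

Take $\psi=4K\bar r^\alpha\mathbb 1\{\bar r\ge2s\}$. If $\bar r(x)=2r$ with $r\ge s$, then $P(\tilde A_r(x))<u$. By (4) and $\gamma\ge\alpha$,

$$
Q[\psi]\le C\sum_{r\in\mathcal R,\ r\ge s}u\,r^{\alpha-\gamma}\le C\ell u s^{\alpha-\gamma}\le C\ell^2\bar\varepsilon.\qquad∎
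$$

**Lemma 10 (Comparisons).** *There is a random $\Gamma\ge0$ with $\mathbb E\Gamma\le C\ell^2\bar\varepsilon$ such that the following holds with high probability. For all $f,g\in\mathcal F'$, both $\hat\theta(f,g)$ and $Z_{t^\circ,v^\circ}(f,g)$ differ from $\theta(f,g)$ by at most*

$$
2a\big(\hat{\mathcal E}(f)+\hat{\mathcal E}(g)\big)+\Gamma .
$$

*Proof.* Let $v^*$ be the smallest element of $\mathcal R$ with $v^*\ge\max(v^\circ,t^\circ\delta)$. For every $v\ge v^*$ we have $t(v)\ge t^\circ$, and by Lemma 8 the corresponding interval contains $\mathbb E_2Z_{t(v),v}$. Lemmas 5 and 9 bound the error of $\hat\theta$ by

$$
a\hat Q[|\Delta\phi|]+C_1s^\alpha\delta+8C_0v^\circ+\hat Q[\psi],\qquad C_1=8K+16C_0 .
$$

Lemmas 8 and 9 give the same bound for $Z_{t^\circ,v^\circ}$. Splitting according to whether $a|\Delta|>C_1s^\alpha$ gives

$$
C_1s^\alpha\delta\le a\hat Q[|\Delta\phi|]+C_1s^\alpha\hat Q(|\Delta|\le C_1s^\alpha/a).
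$$

Also $\hat Q[|\Delta\phi|]\le\hat{\mathcal E}(f)+\hat{\mathcal E}(g)$. We may therefore take

$$
\Gamma=8C_0v^\circ+\hat Q[\psi]+C_1s^\alpha\hat Q(|\Delta|\le C_1s^\alpha/a).
$$

Its mean is at most $C\ell^2\bar\varepsilon$ by Lemma 9 and (ii). ∎

### 4.4 Proofs of the Upper Bounds

*Proof of Theorem 1.* Let $f_0$ minimize $\mathcal E$ over $\mathcal F$. Take $\tau^\circ$ from Lemma 7, and put $f^\circ=f_0^{\tau^\circ}$.

**Steps 1–3.** Define $E_\pm(g)=(1\pm2a)\hat{\mathcal E}(g)+\operatorname{pen}(g)$. Let $g^\circ\in\mathcal L$ be the entry produced by $(\tau^\circ,t^\circ,v^\circ)$. By construction $Z_{t^\circ,v^\circ}(g^\circ,f^\circ)\le0$, so Lemma 10 gives

$$
E_-(g^\circ)\le(1+2a)\hat{\mathcal E}(f^\circ)+\operatorname{pen}(\tau^\circ)+\Gamma .
$$

Let $g_*$ minimize $E_-$ over $\mathcal L$, and let $\Psi$ be the criterion of Step 3. By Lemma 10,

$$
E_-(\hat g)-E_+(g_*)-\Gamma\le\Psi(\hat g)\le\Psi(g_*)\le E_+(g_*)-E_-(g_*)+\Gamma .
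$$

It follows that

$$
E_-(\hat g)\le\frac{1+6a}{1-2a}E_-(g^\circ)+2\Gamma.
$$

Combine this with (5) and take expectations. We have $\mathbb E\hat{\mathcal E}(f^\circ)=\mathcal E(f^\circ)\le\mathcal E(f_0)+\Omega(\tau^\circ)$, and for $a\le1/40$,

$$
\frac{(1+6a)(1+2a)}{(1-a)(1-2a)^2}\le1+20a.
$$

Therefore

$$
\mathbb E\,\mathcal E(\hat g)\le(1+\zeta)\mathcal E(f_0)+C\ell^2\varepsilon_P(k).\tag{7}
$$

If $n'=0$, then $\varepsilon_5,\varepsilon_6\ge1/2$ and the proof is complete.

**Step 4.** Consider fixed classifiers $f,g$ and one labeled target block. Let $\delta=Q(f\ne g)$, let $\hat\delta$ be its empirical value, and put $w=y/n'$. By (3), with probability at least $1-4e^{-y}$, both $\hat\delta$ and the empirical risk difference are within $\sqrt{2\delta w}+w$ of their means. Then $\delta\le2\hat\delta+4w$ and $\hat\delta\le2\delta+2w$. So the error of the empirical risk difference is at most

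$$
2\sqrt{\hat\delta w}+4w\le C(\sqrt{\delta w}+w).
$$

Condition (ii) gives $\delta\le(\mathcal E(f)+\mathcal E(g))/t+Kt^\beta$ for every $t>0$. For $w\le1$, taking $t=w^{1/(2+\beta)}$ bounds the last display by

$$
a\big(\mathcal E(f)+\mathcal E(g)\big)+Cw^{\frac{1+\beta}{2+\beta}}.\tag{8}
$$

When $w>1$, the risk bounds that we draw from (8) are trivial.

On the first block, apply (8) with $y=k+\ell$ to all pairs $(f,f_0)$. With high probability,

$$
\mathcal E(g_1)\le\tfrac{1+a}{1-a}\mathcal E(f_0)+C\ell\varepsilon_6.
$$

By (iii), applied at radius $r/2$, the pair $(Q,Q)$ satisfies (v) with exponent $d$ and constant $2^dK$. Lemma 6 therefore applies to the target pilot, and optimizing $\tau$ gives $\mathcal E(g_2)\le C\ell\varepsilon_5$.

On the second block take $y=\ell$, so that $w^{(1+\beta)/(2+\beta)}\le C\ell\min(\varepsilon_5,\varepsilon_6)$. The threshold in Step 4 dominates the estimation error. Hence $\mathcal E(\hat f)\le\mathcal E(\hat g)$ with high probability, and (7) holds for $\hat f$.

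If $\hat g$ is retained, then $\mathcal E(\hat g)-\mathcal E(g)$ is at most twice the threshold. Applying (8) to $(g_1,g_2)$ and to $(\hat g,g)$, we get in either outcome

$$
\mathcal E(\hat f)\le\frac{1+2a}{1-2a}\cdot\frac{1+a}{1-a}\min_{i=1,2}\mathcal E(g_i)+C\ell\min(\varepsilon_5,\varepsilon_6).
$$

The right side is at most $(1+\zeta)\mathcal E(f_0)+C\ell\min(\varepsilon_5,\varepsilon_6)$. Together with (7), this proves the theorem. ∎

*Proof of Proposition 3 (upper bound).* Run Steps 1–3 with the single level $\tau=2$, at which nothing is repaired. Repeat the proof of (7) with $\tau^\circ=2$, using $\Omega(2)=0$ and $\operatorname{pen}(2)\le C\ell k/m$. ∎

*Proof of Corollary 4.* There are at most $4^{i-1}$ subtrees with $i$ leaves. So the family $\mathcal F_j$ of prunings with at most $j$ leaves has size at most $8^j$. Weighted empirical risk is additive over leaves, and the usual dynamic program over nodes and leaf budgets minimizes it over $\mathcal F_j$ in polynomial time.

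On half of the data, run Algorithm 1 on $\mathcal F_j$ with $k=3j$, for $j=1,2,4,\dots,2^H$. On the other half, run it on the $H+1$ outputs with $k=1$. This is allowed because the proof only needs $|\mathcal F|\le2^kN$. Use $\zeta/3$ in both stages, and apply Theorem 1 twice. The claim follows because $\varepsilon(\cdot)$ is nondecreasing and $\varepsilon(6j)\le6\varepsilon(j)$. ∎

## Appendix A: Proofs of the Lower Bounds

Now define $s\le1$ by $s^\nu=\varepsilon(k)$. Then

$$
n_Ps^{2\alpha+\alpha\beta+\gamma}\le1,\qquad n_Qs^{2\alpha+\alpha\beta}\le\min(k,s^{-d}).\tag{9}
$$

If $\varepsilon(k)\le\max(\varepsilon_2,\varepsilon_3)$, we also have

$$
n_Ps^{2\alpha+\alpha\beta+\gamma}\min(s^{\rho-\gamma},\,m_Qs^{\alpha\beta})\le k.\tag{10}
$$

Otherwise $\varepsilon(k)\le\varepsilon_4$, which means

$$
m_Ps^{\alpha\beta+\gamma}\le1.\tag{11}
$$

Sections A.2 and A.3 prove Theorem 2 under (10) and (11), respectively.

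### A.1 A Family of Problems

Take $G=\min(k,\lceil s^{-d}\rceil)$ *groups*, each containing $J=\lceil s^{\rho-\gamma}/G\rceil$ *clusters*. Since $\gamma-\rho\le d$,

$$
s^{\rho-\gamma}\le GJ\le3s^{-d}.
$$

Let $h=s/36$ and $I=\lceil(GJ)^{1/D}\rceil$, and let $e_1$ be the first coordinate vector. The *centers* are the points of $he_1+3h\{0,\dots,I-1\}^D$. There are at most $2^DGJ$ of them. Give each cluster $j$ its own center $z_j$ and two *sites* $z_j^\pm=z_j\pm he_1$. All these points are $h$-separated and lie in $[0,\frac12s^{1-d/D}]^D$. Let $z_*=(1,\dots,1)$.

For $\sigma\in\{\pm1\}^G$, let $f_\sigma$ equal $\sigma_i$ on the sites of group $i$, and $1$ elsewhere. These classifiers form $\mathcal F$.

Put $c_0=2^{-D-8}$ and $t=s^\alpha/2$. Fix $0<q\le c_0t^\beta$, and put $p=qs^\gamma$.

**Lemma 11.** *Suppose that:*

- *$Q$ has mass $q/(GJ)$ at one site of each cluster, called active, and mass $1-q$ at $z_*$;*
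- *$P$ has mass at least $p/2$ at each active site, $q/(2GJ)$ at each center, and $1/2$ at $z_*$;*
- *$|\Delta|=t$ at active sites, $|\Delta|\le t$ at the other sites, $\Delta=0$ at centers, and $\Delta(z_*)=1$.*

*Then (1) holds and, for $K\ge K_0(D,\gamma)$, $\Delta$ extends so that $(P,Q,\Delta)\in\mathcal T$.*

*Proof.* The prescribed values are $\alpha$-Hölder with constant $72$. McShane's extension, truncated to $[-1,1]$, gives (i). Condition (ii) follows from $q\le t^\beta$.

For $r<s$, the support has at most $4r^{-d}$ points. For $r\ge s$, it is covered by $1+(1+s^{1-d/D}/r)^D\le Cr^{-d}$ balls. This gives (iii).

Let $x\in\operatorname{supp}Q$, and let $E\subset B(x,2r)$ contain the open ball of radius $r$ about $x$. If $z_*\in E$, then $Q(E)/P(E)\le2$. Otherwise there are two cases.

- If $r>h$, then $E$ contains at least $c\min(I,r/h)^D$ centers and at most $C\min(I,r/h)^D$ active sites. So $Q(E)/P(E)\le C$.
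- If $r\le h$, then $E$ contains at most three active sites. So $Q(E)/P(E)\le6s^{-\gamma}/(GJ)\le6r^{-\rho}$.

These constants depend only on $D$, and (iv) follows. An $r$-grid has at most $Cr^{-d}$ elements meeting the support, and also at most $GJ+1$. The first count gives (1) for $r>h$, and the second gives it for $r\le h$. Finally, (1) implies (v). ∎

We will use that two labels with means $t$ and $-t$ have Kullback–Leibler divergence at most $4t^2=s^{2\alpha}$.

### A.2 An Unknown Target

Assume (10), and let $q=c_0t^\beta$. Let $P$ have mass $p$ at every site, $q/(GJ)$ at every center, and the rest at $z_*$. The mass away from $z_*$ is at most $(6+2^D)q\le1/2$.

Draw independent uniform signs $\sigma_i$ for the groups and $\xi_j$ for the clusters. In cluster $j$ of group $i$, make $z_j^{\xi_j}$ active, and set

$$
\Delta(z_j^{\xi_j})=t\sigma_i,\qquad\Delta(z_j^{-\xi_j})=-t\sigma_i .
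$$

Lemma 11 applies, and $\mathcal E(f_\sigma)=0$. The average excess risk of a learner equals $qt$ times the average over clusters of $\Pr(\hat f(z_j^{\xi_j})\ne\sigma_i)$.

Fix a cluster $j$ in group $i$. Let $\mathcal V$ consist of $j$ and the clusters of that group that contain a target point. Reveal to the learner:

- all features;
- all signs $\sigma$ and $\xi$ belonging to other groups;
- the signs $\xi$ on $\mathcal V$.

This information is independent of $\sigma_i$. In a cluster $j'\notin\mathcal V$ of group $i$, the labels depend only on $\xi_{j'}\sigma_i$, which is uniform and independent of $\sigma_i$. So only the labels in $\mathcal V$ are informative. Moreover,

$$
\mathbb E|\mathcal V|\le1+\min(s^{\rho-\gamma},m_Qs^{\alpha\beta})/G .
$$

The divergence between the laws under $\sigma_i=1$ and $\sigma_i=-1$ is therefore at most

$$
s^{2\alpha}\big(2n_Pp\,\mathbb E|\mathcal V|+n_Qq/G\big)\le5c_0 .
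$$

Here we used (9) and (10) if $G=k$. If $G<k$, then $G\ge s^{-d}\ge s^{\rho-\gamma}$, and (9) suffices.

By Pinsker's inequality, every guess of $\sigma_i$ errs with probability at least $1/4$. The average excess risk is thus at least $qt/4\ge c\,\varepsilon(k)$. ∎

### A.3 An Unknown Source

**Lemma 12.** *For every integer $L\ge2$ and every $\kappa\ge2$, there is a random pair $(V,U)\in[1,\kappa L^2]\times\{\pm1\}$ with $\Pr(U=-1)\le8/\kappa$ and $\mathbb E[UV^l]=0$ for $l=1,\dots,L$.*

*Proof.* Let $v_1,\dots,v_L$ be the extremal points of the Chebyshev polynomial $T_{L-1}$, mapped affinely to $[\kappa,\kappa L^2]$. Lagrange interpolation gives weights $w_j$ such that $g(1)=\sum_jw_jg(v_j)$ for all polynomials $g$ of degree below $L$. Since $1$ lies outside the interval, the weights alternate in sign. Taking $g$ to be the rescaled $T_{L-1}$ gives

$$
\sum_j|w_j|\le T_{L-1}\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^{L-1}<8 .
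$$

The signed measure $\varsigma=\delta_1-\sum_j(w_j/v_j)\delta_{v_j}$ annihilates $v,\dots,v^L$. Draw $V$ proportionally to $|\varsigma|$, and let $U$ be the sign of $\varsigma$ at $V$. ∎

Assume (11). Put

$$
\kappa=80(1+\Lambda),\qquad L=\lceil\log_2J\rceil+5\le C\log N,\qquad q=c_0t^\beta/(\kappa L^2).
$$

Draw $\sigma$ uniformly, and draw independent pairs $(V_j,U_j)$ from Lemma 12. Make every $z_j^+$ active, so that $Q$ is known. In cluster $j$ of group $i$, set $\Delta(z_j^+)=tU_j\sigma_i$ and $\Delta(z_j^-)=0$.

Let $\mu$ have mass $pV_j$ at $z_j^+$, mass $q/(GJ)$ at each center, and mass $1$ at $z_*$. Its total mass lies in $[1,2]$. Let $P$ be its normalization. Lemma 11 applies.

Replace the data by two fully labeled Poisson samples, with intensities $20m_P\mu$ and $20n_QQ$. By Chernoff's bound, they contain enough points to simulate the original experiment except with probability at most $1/100$. Unlabeled target points can be generated freely. In the Poisson experiment, the clusters are independent given $\sigma$.

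Consider one cluster of group $i$. We bound the squared Hellinger distance $\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2$ between the laws $\pi_\pm$ of its data under $\sigma_i=\pm1$. Given $V$, it contains $l$ source points with probability

$$
\chi_l(V)=e^{-\lambda V}(\lambda V)^l/l!,\qquad\lambda=20m_Pp.
$$

By (11), $2\lambda V\le40c_0\le1$.

*Outcomes with $l\ge1$.* On these, $\pi_+-\pi_-$ equals $\mathbb E[U\chi_l(V)]$ times a difference of two probability laws. The Taylor series of $\chi_l$ has no constant term, so Lemma 12 removes all terms of degree at most $L$. These outcomes contribute at most

$$
2\sum_{l\ge1}\big|\mathbb E[U\chi_l(V)]\big|\le2\sum_{l>L}\frac{(2\lambda\kappa L^2)^l}{l!}\le2^{2-L}.
$$

*Outcomes with $l=0$.* On these, $\pi_+$ and $\pi_-$ are mixtures of the two laws of the target labels, with interchanged weights of total mass at most one. By joint convexity, and because squared Hellinger distance is at most Kullback–Leibler divergence, they contribute at most

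$$
20s^{2\alpha}n_Qq/(GJ)\le20c_0/J.
$$

Summing over the $J$ clusters of the group, the squared Hellinger distance is at most $1/8+20c_0\le1/4$. The total variation distance is thus at most $1/2$. In the original experiment, every guess of $\sigma_i$ therefore errs with probability at least $0.24$. Consequently,

$$
\Pr\big(\hat f(z_j^+)\ne U_j\sigma_i\big)\ge0.24-8/\kappa,\qquad \mathbb E\,\mathcal E(f_\sigma)\le8qt/\kappa .
$$

The average of $\mathcal E(\hat f)-\Lambda\mathcal E(f_\sigma)$ is at least $0.14\,qt\ge c\,\varepsilon(k)/\log^2N$. This completes the proof of Theorem 2. ∎

### A.4 Selectors

*Proof of Proposition 3 (lower bound).* Let $\Delta\equiv1$, and take distinct points $y_0,y_1^\pm,\dots,y_k^\pm$ on an edge of the cube. Let $P$ have mass $1/2$ at $y_0$ and $1/(4k)$ at each other point. Put $q=\frac12\min(1,k/m_Q)$.

For uniform $\sigma\in\{\pm1\}^k$, let $Q$ have mass $q/k$ at each $y_i^{\sigma_i}$ and the rest at $y_0$. Then $Q\le2P$ and the support lies on a segment, so the problem belongs to $\mathcal T$. To obtain (1) as well, note that each ratio is at most $2$ and a grid has $O(1/r)$ elements.

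Let $f_\sigma$ equal $-1$ at the points $y_i^{-\sigma_i}$ and $1$ elsewhere. Then $\mathcal E(f_{\sigma'})$ is $q/k$ times the Hamming distance between $\sigma'$ and $\sigma$. With probability at least $1-m_Qq/k\ge1/2$, no target point falls in pair $i$. On that event a selector gets $\sigma_i$ wrong with probability $1/2$. Its average excess risk is therefore at least $q/4$. ∎
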